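# A FIXED-COMPARATOR CONVERGENCE PROOF FOR FIBER-SAMPLED STOCHASTIC MIRROR DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fiber-sampled stochastic mirror descent (MD) is an inexpensive method for canonical polyadic decomposition (CPD) under the β-divergence. Pu, Ibrahim, Fu and Hong showed that its expected stationarity measure has lower limit zero. Their argument, like the shortest general analyses of nonconvex stochastic MD, follows the decrease of a Bregman Moreau envelope. This paper proves their theorem without the envelope. A single proximal point is held fixed for all later iterations. The textbook MD inequality then becomes a scalar recursion $e_{t+1}\le(1+\gamma_t)e_t$ with $\gamma_t>0$ and $\sum_t\gamma_t=\infty$. Such a sequence cannot start below zero if it is bounded below, and the theorem follows. The proof also bounds the stationarity measure at each individual iteration.

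***Index Terms*—** Tensor decomposition, β-divergence, stochastic mirror descent, convergence analysis

## 1. INTRODUCTION

CPD approximates a tensor by a sum of rank-one terms. For counts, spectra and similar data, the fit is often measured by the β-divergence. Pu et al. [1] proposed a stochastic algorithm for this problem, later extended to other losses in [2]. Each iteration samples one latent factor and a few tensor fibers, and takes one MD step. The main theorem of [1] says that a proximal stationarity measure vanishes in expectation along a subsequence.

For convex objectives, convergence proofs of this type are elementary. Following Ermoliev [3] and Polyak [4], one fixes a comparison point. If the iterates stayed worse than that point by a margin, their distance to it would eventually become negative. The one-step inequality behind this argument carries over to MD [5, 6].

Nonconvex objectives have required more. Early work [7] proved subsequential convergence in the unconstrained Euclidean setting. In [8], the algorithm is modified so that an inner loop approaches a fixed proximal point. Davis and Drusvyatskiy [9] analyzed the unmodified method by using the Moreau envelope as a potential. Their approach was extended to MD in [10–12] and to random coordinate updates in [13], and it is also the route of [1]. The shortest proof known to us that adapts to the present problem is that of Zhang and He [10].

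In this paper, we show that the convex argument suffices, provided that the comparison point is the proximal point of one well-chosen iterate. The choice is an iteration after which the expected objective hardly decreases. The argument by contradiction comes from [3, 4], and a fixed proximal point appears in [8]. Our recursion is a discrete counterpart of the evolution variational inequality for gradient flows [14]. To our knowledge, combining them to analyze the unmodified algorithm is new. No lemma of [1] and no outside convergence result is used.

## 2. CPD WITH THE β-DIVERGENCE LOSS

Let $X$ be an $I_1\times\cdots\times I_N$ tensor with index set $\mathcal I$. Write $A=(A_1,\dots,A_N)$, where $A_n\in\mathcal A_n\subset\mathbb R^{I_n\times R}$, and let $\mathcal A=\prod_n\mathcal A_n$. The problem is

$$\min_{A\in\mathcal A}\ F(A)=\frac1{|\mathcal I|}\sum_{\boldsymbol i\in\mathcal I}d_\beta(X_{\boldsymbol i},M_{\boldsymbol i}),\qquad M_{\boldsymbol i}=\sum_{r=1}^R\prod_{n=1}^NA_n(i_n,r),\tag{1}$$

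where

$$d_\beta(x,m)=\begin{cases}x/m-\log(x/m)-1,&\beta=0,\\ x\log(x/m)+m-x,&\beta=1,\\ \dfrac{x^\beta+(\beta-1)m^\beta-\beta xm^{\beta-1}}{\beta(\beta-1)},&\text{otherwise.}\end{cases}$$

The loss has its usual domain: $x,m\ge0$ unless $\beta=2$, and $x>0$ if $\beta\le0$. Values at zero are defined by limits, so $F:\mathcal A\to[0,\infty]$ is continuous. Norms and inner products are Euclidean.

## 3. STOCHASTIC MIRROR DESCENT

### 3.1. Fiber Sampling and Block Updates

Let $\Phi(A)$ be the sum, over all factor entries, of a scalar function $\phi$ from Table 1. Fixed positive weights are allowed. Its Bregman divergence is

$$D(U,A)=\Phi(U)-\Phi(A)-\langle\nabla\Phi(A),U-A\rangle=\sum_{n=1}^ND_n(U_n,A_n).$$

As in [1], $\Phi$ is $\sigma$-strongly convex on the feasible range, so $D(U,A)\ge\frac\sigma2\|U-A\|^2$.

**Table 1.** The functions $\phi$ considered in [1].

| $\beta<1$ | $\beta=1$ | $1<\beta\le2$ | $\beta>2$ |
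|---|---|---|---|
| $y^{\beta-1}$ | $y\log y,\ -\log y$ | $y^\beta,\ y^2$ | $y^\beta$ |

A mode-$n$ fiber consists of the $I_n$ entries whose indices agree outside position $n$. The algorithm of [1] is as follows.

> **Algorithm 1.** Given $A^0\in\mathcal A$ and step sizes $\eta_t>0$, repeat for $t=0,1,\dots$
>
> 1. Draw $n$ uniformly from $\{1,\dots,N\}$, then draw a prescribed number of mode-$n$ fibers uniformly.
> 2. Let $\hat G_n^t$ be the average of $\nabla_{A_n}d_\beta(X_{\boldsymbol i},M_{\boldsymbol i})$ at $A^t$ over the sampled entries.
> 3. Set $A_n^{t+1}=\arg\min_{A_n\in\mathcal A_n}\ \eta_t\langle\hat G_n^t,A_n\rangle+D_n(A_n,A_n^t)$, and keep the other factors.

The algorithm presupposes that $F$ and $\Phi$ are finite and differentiable at its iterates. They may be singular elsewhere on $\mathcal A$. There are finitely many sampling histories up to any iteration, so every expectation below is a finite sum.

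A standard device removes the blocks. Let $g^t$ equal $\hat G_n^t$ in block $n$ and zero elsewhere. Then

$$A^{t+1}=\arg\min_{A\in\mathcal A}\ \eta_t\langle g^t,A\rangle+D(A,A^t),\qquad \mathbb E_t[g^t]=\tfrac1N\nabla F(A^t),\tag{2}$$

where $\mathbb E_t$ conditions on the samples drawn before iteration $t$. The first identity holds because a block with zero gradient does not move. The second holds because each mode has probability $1/N$ and, given the mode, all entries are equally likely to be sampled.

### 3.2. One Mirror Step

The following inequality is classical [5, 6].

**Lemma 1.** *If $\Phi(U)<\infty$ and the segment from $A^{t+1}$ to $U$ lies in $\mathcal A$, then*

$$D(U,A^{t+1})\le D(U,A^t)+\eta_t\langle g^t,U-A^t\rangle+\frac{\eta_t^2}{2\sigma}\|g^t\|^2.$$

*Proof.* Expanding $D$ and using first-order optimality in (2) along the segment gives

$$\begin{aligned}D(U,A^{t+1})-D(U,A^t)&=\langle\nabla\Phi(A^t)-\nabla\Phi(A^{t+1}),U-A^{t+1}\rangle-D(A^{t+1},A^t)\\&\le\eta_t\langle g^t,U-A^t\rangle+\eta_t\langle g^t,A^t-A^{t+1}\rangle-\tfrac\sigma2\|A^t-A^{t+1}\|^2.\end{aligned}$$

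The last two terms sum to at most $\eta_t^2\|g^t\|^2/(2\sigma)$. ∎

### 3.3. Convergence Analysis

Stationarity is measured in [1] by $D(\hat A^t,A^t)/N$, where

$$\hat A^t=\arg\min_{U\in\mathcal A}\mathcal L(U;A^t),\qquad\mathcal L(U;A)=F(U)+\rho D(U,A),\qquad\rho=\frac1{2\lambda N}.$$

There, $\lambda>0$ is any constant that makes this constrained problem strongly convex. We call such a $\lambda$ *admissible*. Equivalently, the set $\mathcal S=\{U\in\mathcal A:F(U)+\Phi(U)<\infty\}$ is convex, and $F+\rho\Phi$ is $\mu$-strongly convex on it for some $\mu>0$.

The measure vanishes exactly when $A^t$ minimizes $\mathcal L(\cdot;A^t)$. By convexity, this means $\langle\nabla F(A^t),U-A^t\rangle\ge0$ for all $U\in\mathcal S$, which is stationarity for (1).

The hypotheses are those of [1], with "diminishing step size" given its usual meaning.

**Assumption 1.** *Each $\mathcal A_n$ is compact, $\mathbb E\|\hat G_n^t\|^2\le G^2$ for all $t$, $\eta_t\to0$, and $\sum_t\eta_t=\infty$.*

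**Theorem 1** ([1, Theorem 1])**.** *Under Assumption 1, for every admissible $\lambda$,*

$$\liminf_{t\to\infty}\mathbb E\big[D(\hat A^t,A^t)\big]=0.$$

Define

$$f_t=\mathbb E[F(A^t)],\qquad C=\frac{NG^2}{2\sigma},\qquad b_s=\inf_{t\ge s}\,(f_t-C\eta_t).$$

Each $b_s$ is finite because $f_t\ge0$ and the step sizes are bounded. The next lemma says that the algorithm eventually realizes any decrease offered by a proximal point.

**Lemma 2.** *Let $L>0$ be such that $F+L\Phi$ is convex on $\mathcal S$. Then, for every $s$,*

$$\mathbb E\big[F(\hat A^s)+LD(\hat A^s,A^s)\big]\ge b_s.$$

*Proof.* Fix $U=\hat A^s$. For $t\ge s$, let

$$v_t=\mathbb E[F(U)+LD(U,A^t)]\ge0,\qquad\gamma_t=L\eta_t/N.$$

The gradient inequality for the convex function $F+L\Phi$ reads

$$\langle\nabla F(A^t),U-A^t\rangle\le F(U)+LD(U,A^t)-F(A^t).$$

The point $U$ is determined before iteration $t$. Taking expectations in Lemma 1 and using (2) therefore gives

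$$v_{t+1}\le v_t+\gamma_t\,(v_t-f_t+C\eta_t).\tag{3}$$

Hence $v_{t+1}-b_s\le(1+\gamma_t)(v_t-b_s)$. Since $\prod_t(1+\gamma_t)=\infty$, the inequality $v_s<b_s$ would force $v_t\to-\infty$. This contradicts $v_t\ge0$. ∎

*Proof of Theorem 1.* For each $k\ge1$, choose $s_k\ge k$ with $f_{s_k}-C\eta_{s_k}\le b_k+1/k$. Since $b_k\le b_{s_k}$,

$$f_{s_k}-b_{s_k}\le C\eta_{s_k}+1/k\longrightarrow0.\tag{4}$$

Comparing $\hat A^s$ with the candidate $A^s$ gives

$$F(\hat A^s)+\rho D(\hat A^s,A^s)\le F(A^s).\tag{5}$$

Suppose that $F+L\Phi$ is convex for some $0<L<\rho$. Subtracting Lemma 2 from the expectation of (5) yields

$$(\rho-L)\,\mathbb E\big[D(\hat A^s,A^s)\big]\le f_s-b_s\quad\text{for every }s,\tag{6}$$

and (4) finishes the proof. Such an $L$ exists whenever some $\lambda'>\lambda$ is admissible: take $L=1/(2\lambda'N)$. The largest admissible $\lambda$, if there is one, is treated in Section 3.4. ∎

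**Remark 1** (Choice of $\lambda$)**.** *If $\mathcal A$ is convex and $\|\nabla^2F\|\le H$ on it, then every $\rho>H/\sigma$ gives an admissible $\lambda$. By compactness, such an $H$ exists when $\beta=2$ or when all $M_{\boldsymbol i}$ are positive on $\mathcal A$. In general, admissibility is a hypothesis of [1] that does not follow from the others. For the $1\times1\times1$ tensor $X=1$ with $R=1$, $\beta=3/2$ and $\mathcal A=[0,1]^3$, one has $F(a,a,a)=\frac43+\frac23a^{9/2}-2a^{3/2}$. No added quadratic makes this convex.*

**Remark 2** (Choice of $\phi$)**.** *For $\beta>2$, the function $y^\beta$ is not strongly convex near zero, but the proof still applies. Integrating $|\phi'(w)-\phi'(y)|\ge\beta|w-y|^{\beta-1}$ shows that its scalar divergence is at least $|w-y|^\beta$. In Lemma 1, use $az-z^\beta\le a^{\beta/(\beta-1)}$ for $a,z\ge0$, entry by entry. This replaces $C\eta_t$ by $C'\eta_t^{1/(\beta-1)}$, which also tends to zero.*

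### 3.4. The Largest Admissible λ

The analyses in [10, 11] assume $L<\rho$. The wording of [1] also permits the endpoint $L=\rho$, so we cover it here.

Strong convexity, Lemma 2 with $L=\rho$, and (4) give, along $s=s_k$,

$$\tfrac\mu2\,\mathbb E\|A^s-\hat A^s\|^2\le\mathbb E\big[F(A^s)-\mathcal L(\hat A^s;A^s)\big]\le f_s-b_s\longrightarrow0.\tag{7}$$

If $F$ is finite on $\mathcal A$, it is bounded and uniformly continuous there. Then (7) gives $\mathbb E[F(A^s)-F(\hat A^s)]\to0$, and (5) proves the theorem.

Otherwise $\beta\le1$, and we truncate. With $F_K=\min\{F,K\}$, inequality (5) implies

$$\rho D(\hat A^s,A^s)\le F_K(A^s)-F_K(\hat A^s)+F(A^s)^2/K.$$

The difference on the right tends to zero in expectation, as before. Letting $K\to\infty$ proves the theorem, provided that $\sup_t\mathbb E[F(A^t)^2]<\infty$. By (2) and Jensen's inequality, $\mathbb E\|\nabla F(A^t)\|^2\le N^2G^2$. It therefore suffices to find a constant $\kappa$ with

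$$F(A^t)\le\kappa\,(1+\|\nabla F(A^t)\|).\tag{8}$$

For $\beta\le1$, the functions in Table 1 are differentiable only at positive arguments, so the iterates are entrywise positive. Also, the $M_{\boldsymbol i}$ are bounded above, and $\partial_md_\beta(x,m)=(m-x)m^{\beta-2}$.

• **Case $\beta<1$:** The quantity $F+\frac2{1-\beta}\langle\nabla_{A_1}F,A_1\rangle$ is the average of

$$d_\beta(x,m)+\tfrac2{1-\beta}(m-x)m^{\beta-1}$$

over $(x,m)=(X_{\boldsymbol i},M_{\boldsymbol i})$. As $m\downarrow0$, this expression tends to $0$ if $x=0$. It tends to $-\infty$ if $x>0$, because $d_\beta(x,m)\sim xm^{\beta-1}/(1-\beta)$. It is thus bounded above, and (8) follows since $A_1$ is bounded.

• **Case $\beta=1$:** Let $\mathbf 1$ be the all-ones direction and let $P_{\boldsymbol i}=\langle\nabla M_{\boldsymbol i},\mathbf 1\rangle$, which is bounded. Deleting the smallest of $N$ positive numbers with product $p$ leaves a product of at least $p^{1-1/N}$. By subadditivity of this power, $P_{\boldsymbol i}\ge M_{\boldsymbol i}^{1-1/N}$. Hence $F+\langle\nabla F,\mathbf 1\rangle$ is at most the average of

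$$d_1(X_{\boldsymbol i},M_{\boldsymbol i})+P_{\boldsymbol i}-X_{\boldsymbol i}M_{\boldsymbol i}^{-1/N}.$$

This is bounded above because $\log(1/m)-m^{-1/N}$ is, and (8) follows. ∎

## 4. COMPARISON WITH EXISTING ANALYSES

After the reduction (2), the natural benchmark is the envelope proof of [9, 10], in its own setting $L<\rho$. That proof is already short, and it shares Lemma 1 and the gradient inequality with ours. Table 2 shows what each proof needs beyond these two facts.

**Table 2.** Remaining ingredients of the two proofs.

| | Envelope proof | This paper |
|---|---|---|
| Quantity followed | Optimal value $\min_U\mathcal L(U;A^t)$ | Divergence to one point, as in the convex case |
| Comparison point | Replaced at every iteration | Held fixed |
| Property of $\hat A^t$ used | Exact minimality | Only inequality (5) |
| Final step | Telescope, take a weighted average, and show $\sum\eta_t^2/\sum\eta_t\to0$ | Read off a sign and choose a near-minimal index |
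| Resulting bound | On an average over iterations | On every iteration |

The last row gives information beyond Theorem 1. By (6), the expected measure tends to zero along every subsequence on which $f_t$ tends to a finite $\liminf_tf_t$. In particular, if $f_t$ converges, the lower limit in Theorem 1 is a limit.

**Remark 3** (Rate)**.** *Theorem 1 asserts no rate, but (3) also recovers the $O(T^{-1/2})$ order of [10]. Take a constant step $\eta$, and put $c=\rho-L$, $\delta_s=\mathbb E[D(\hat A^s,A^s)]$ and $w=\lceil2N/(c\eta)\rceil$. Then some $t\in[s,s+w)$ satisfies*

$$f_t\le f_s-c\delta_s/2+C\eta.$$

*Otherwise, starting from $v_s\le f_s-c\delta_s$, recursion (3) would lower $v_t$ by more than $L\eta c\delta_s/(2N)$ at each of $w$ steps. This would contradict $v_{s+w}\ge\mathbb E[F(\hat A^s)]=v_s-L\delta_s$. Applying this $k$ times from $s=0$ gives $\min_{s<kw}\delta_s\le\frac2c(f_0/k+C\eta)$. With $\eta=1/k$, the bound is $O(1/k)$ after $T=kw=O(k^2)$ iterations.*

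## 5. CONCLUSION

The convergence theorem for fiber-sampled stochastic MD follows from the classical one-step inequality, applied to one fixed proximal point. The proof needs no envelope descent lemma, no majorization of the loss, and no separate analysis of the blocks. It covers every admissible $\lambda$, and the step sizes need be neither monotone nor square-summable.

## 6. REFERENCES

[1] W. Pu, S. Ibrahim, X. Fu, and M. Hong, "Fiber-sampled stochastic mirror descent for tensor decomposition with β-divergence," in *Proc. IEEE ICASSP*, 2021.

[2] W. Pu, S. Ibrahim, X. Fu, and M. Hong, "Stochastic mirror descent for low-rank tensor decomposition under non-Euclidean losses," *arXiv:2104.14562*, 2021.

[3] Yu. M. Ermoliev, "Methods of solution of nonlinear extremal problems," *Cybernetics*, vol. 2, no. 4, 1966.

[4] B. T. Polyak, "A general method of solving extremum problems," *Soviet Mathematics Doklady*, vol. 8, pp. 593–597, 1967.

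[5] A. Beck and M. Teboulle, "Mirror descent and nonlinear projected subgradient methods for convex optimization," *Operations Research Letters*, vol. 31, no. 3, pp. 167–175, 2003.

[6] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM Journal on Optimization*, vol. 19, no. 4, pp. 1574–1609, 2009.

[7] E. A. Nurminskii, "The quasigradient method for the solving of the nonlinear programming problems," *Cybernetics*, vol. 9, no. 1, pp. 145–150, 1973.

[8] D. Davis and B. Grimmer, "Proximally guided stochastic subgradient method for nonsmooth, nonconvex problems," *arXiv:1707.03505*, 2017.

[9] D. Davis and D. Drusvyatskiy, "Stochastic subgradient method converges at the rate $O(k^{-1/4})$ on weakly convex functions," *arXiv:1802.02988*, 2018.

[10] S. Zhang and N. He, "On the convergence rate of stochastic mirror descent for nonsmooth nonconvex optimization," *arXiv:1806.04781*, 2018.

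[11] D. Davis, D. Drusvyatskiy, and K. J. MacPhee, "Stochastic model-based minimization under high-order growth," *arXiv:1807.00255*, 2018.

[12] I. Fatkhullin and N. He, "Taming nonconvex stochastic mirror descent with general Bregman divergence," in *Proc. AISTATS*, 2024.

[13] L. Zhao, D. Chen, D. Zhu, and X. Li, "Randomized coordinate subgradient method for nonsmooth composite optimization," *arXiv:2206.14981*, 2022.

[14] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, Birkhäuser, 2005.
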